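# Recurrent Neural Networks Trained on a Finite Horizon Learn the Kalman Filter for All Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximation theorems show that some recurrent neural network (RNN) stays close to the optimal filter as time goes to infinity. We prove that training finds such a network. The signal may come from any stable linear Gaussian system. The network is linear, or a tanh network with small gain, and its hidden dimension need only be as large as the state dimension. Gradient descent with weight decay $\lambda$ is applied to the squared error on sample paths whose number and length are polynomial in $1/\lambda$. With high probability over the sample, it converges from almost every initialization, stable or not, to a network whose asymptotic mean square distance from the Kalman filter is at most $\lambda$. The proof shows that weight decay makes every critical point of the finite-horizon loss stable, and that every suboptimal one is a strict saddle. The result also holds without state labels when the network predicts several observations ahead.**

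***Index Terms*—Recurrent neural networks, Kalman filter, Gradient descent, Weight decay, Length generalization.**

## I. Introduction

An RNN filter is built by simulating a system, fitting the network to the simulated states over a finite number of steps, and then running it indefinitely. Lo [1] analyzed such filters on a finite horizon. Chen, Tao, Xu and Yau [2] proved that contractive systems with stochastic inputs, including contractive finite dimensional filters, can be approximated by RNNs as time goes to infinity. Bishop and Bonilla [3] obtained a related time-uniform result.

These are existence theorems. The experiments of [2] show more: networks trained by a gradient method on 1000 steps stayed close to the Kalman filter (KF) for 10000 steps. The authors take universality to mean that training over a finite time yields an approximator for all time, but their theorems do not address training.

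There are two obstacles to a proof. First, the loss is nonconvex. Second, a small loss on a finite horizon says nothing about later times. An extra linear unit with recurrent weight 2 and a tiny output weight hardly changes the loss, yet it makes the long-run error infinite.

In this work we remove both obstacles for stable linear Gaussian systems. We add the weight decay $\lambda|\theta|^2$ to the loss of [2] and prove that the limit of gradient descent satisfies
$$\limsup_{k\to\infty}\mathbb E\big|\hat x_k-\mathbb E[x_k|Y_k]\big|^2\le\lambda .$$

Earlier convergence results build stability into the algorithm. Hardt, Ma and Recht [4] use a passivity-type condition and project onto a set of stable models. Umenberger et al. [5] learn the KF from exact gradients of the infinite-horizon cost. They need a stable initial filter, a special regularizer and a reconditioning step.

Much is known about the infinite-horizon landscape of linear quadratic Gaussian control. Minimal full-order critical points are optimal [6]. The Hessian at a nonminimal critical point is governed by a transfer function and can vanish [7]. Zheng and Tang recently proved that there are no spurious local minima at full order [8]. These results concern stabilizing parameters and do not imply convergence of gradient descent. Section IV uses ideas from [6], [7].

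Other works learn only the gain of a known model [9], [10], replace the recurrence by a finite window [11], or treat very wide networks on a fixed horizon [12], [13]. Extrapolation beyond the training horizon was studied in [14] for structured linear networks, assuming that training reaches zero loss. Different global minimizers can extrapolate very differently [15].

This paper makes three contributions.

- With weight decay and a polynomially long horizon, *every* critical point of the empirical loss of a linear RNN is stable (Theorem 1). This uses only second-moment bounds on the data, and it is false without weight decay.
- Gradient descent learns the KF for all time (Theorem 3). It needs no projection, stable initialization, overparameterization, observability, controllability or genericity.
- The same holds when the labels are future outputs instead of states (Corollary 1). In particular, a multi-step loss lets gradient descent identify every stable multivariable linear system at its true order.

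The results have limits. Tanh networks are covered only at small gain. The exponents of the polynomial bounds depend on the dimensions and are not computed. We give no bound on the number of gradient steps.

Section II contains the setting and three lemmas. Section III proves stability, Section IV studies the stationary risk, and Section V proves the main theorem. Section VI concludes.

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The operator norm is $\|\cdot\|$ and the spectral radius is $\rho(\cdot)$. For real or complex vectors, $u\cdot v=u^{T}v$. A matrix is *stable* if its spectral radius is below 1. The letter $c$ denotes positive constants that depend only on the system and the dimensions. A *second-order critical point* has zero gradient and positive semidefinite Hessian.

We use three facts about semialgebraic sets [16].

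- **(S1)** A set defined by a first-order formula over $\mathbb R$ is semialgebraic. The number and degrees of the polynomials describing it are bounded independently of the values of the real parameters in the formula.
- **(S2)** A semialgebraic family of nonempty sets, indexed by $\lambda\in(0,\lambda_1)$, has a semialgebraic selection. It is $C^1$ for small $\lambda$, and it has a limit as $\lambda\to0$ if it is bounded.
- **(S3)** Let $f_1,f_2$ be continuous semialgebraic functions on a compact semialgebraic set, with $f_1=0$ wherever $f_2=0$. Then $|f_1|\le c|f_2|^\alpha$ for some $c,\alpha>0$ (Łojasiewicz inequality).

### B. The filtering problem

Consider
$$x_k=Fx_{k-1}+w_k,\qquad y_k=Jx_{k-1}+v_k, \tag{1}$$
where $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. Put $Y_k=(y_1,\dots,y_k)$.

**Assumption 1.** *The matrix $F$ is stable and $x_0$ is centered Gaussian. The pairs $(w_k,v_k)$ are i.i.d., centered Gaussian and independent of $x_0$. For some $r>0$, $\operatorname{Cov}(Y_k|x_0)\succeq rI$ for all $k$.*

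The noises $w_k$ and $v_k$ may be correlated. The last condition holds if $\operatorname{Cov}(v_k|w_k)\succ0$. It therefore covers the usual observation $y_k=Hx_k+v_k'$ with independent nondegenerate noise, for which $J=HF$. It also holds if $J=0$ and $\operatorname{Cov}(v_k)\succ0$.

Assumption 1 gives $\beta\in(0,1)$ such that
$$|\mathbb E[y_iy_j^T]|+|\mathbb E[x_iy_j^T]|\le c\beta^{|i-j|},\qquad \mathbb E[Y_kY_k^T]\succeq rI. \tag{2}$$
The stationary version of (1), indexed by $k\in\mathbb Z$, also satisfies (2). The moments $\mathbb E[y_iy_j^T]$ and $\mathbb E[x_iy_j^T]$ differ from their stationary values by at most $c\beta^{i+j}$.

### C. The RNN filter and its training

A network of hidden dimension $d$ has parameters $\theta=(A,B,C)$ and equations
$$s_k=\sigma_\gamma(As_{k-1}+B\,\mathcal T_\gamma y_k),\qquad \hat x_k=Cs_k,\qquad s_0=0. \tag{3}$$
For $\gamma>0$, $\sigma_\gamma(u)=\tanh(\gamma u)/\gamma$ acts on each coordinate, and $\mathcal T_\gamma$ truncates each coordinate at level $\gamma^{-1/2}$. Thus $\gamma s_k$ is the state of a tanh network whose input is truncated as in [2]. For $\gamma=0$ both maps are the identity. We take $\gamma=0$ until Section V.

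Given $N$ independent paths of length $K$, let
$$L(\theta)=\frac1{NK}\sum_{i=1}^N\sum_{k=1}^K|x_k^{(i)}-\hat x_k^{(i)}|^2+\lambda|\theta|^2, \tag{4}$$
where $|\theta|^2=|A|^2+|B|^2+|C|^2$. Training is the iteration
$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t). \tag{5}$$

The *impulse response* of $\theta$ is the sequence $g_j=CA^jB$, $j\ge0$. We call $\theta$ stable if $A$ is stable, and *minimal* if it is controllable and observable. The direct sum $\theta_1\oplus\theta_2$ runs two networks in parallel and adds their outputs.

### D. Balanced networks and slow modes

**Definition 1.** *A network is balanced if $AA^T+BB^T=A^TA+C^TC$.*

The first lemma belongs to the classical theory of norm-minimal realizations [17], [18]. The third is an elementary inequality of Turán type [19]. All three are proved in Appendix A.

**Lemma 1.** *(i) Let $f$ be differentiable and invariant under $\theta\mapsto(ZAZ^{-1},ZB,CZ^{-1})$. For $\lambda>0$, every critical point of $f+\lambda|\theta|^2$ is balanced.*

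*(ii) After an orthogonal change of basis, a balanced network is the direct sum of a minimal network and a network $(A_0,0,0)$ with $A_0$ normal. Either summand may be absent.*

**Lemma 2.** *There are $c,\alpha>0$, depending only on the dimensions, with the following property. Let $\theta$ be balanced with $|\theta|\le1$. Let $\varphi$ be a real polynomial of degree less than $d$ with coefficients in $[-1,1]$. Then*
$$\Big|\langle A,A\varphi(A)\rangle-\sum_a|a|^2\varphi(a)\Big|\le c\max_{j<d}|CA^j\varphi(A)B|^\alpha ,$$
*where $a$ runs over the eigenvalues of $A$ with multiplicity.*

**Lemma 3.** *Let $\tau\ge2$ be an integer. Let $A$ have size at most $d$ and all eigenvalues of modulus at least $1-1/\tau$. Every sequence $h_j=UA^jV$ satisfies*
$$|h_j|^2\le\frac{25^dd}{\tau}\sum_{i=j+1}^{j+d\tau}|h_i|^2 .$$

## III. Stability of networks trained on a finite horizon

In this section the data are only assumed to satisfy (2). They need not be Gaussian or come from a linear system.

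### A. A priori bounds

For a matrix sequence $g$, put $(g*y)_k=\sum_{j<k}g_jy_{k-j}$ and $(Dg)_j=jg_j$. Define
$$Q(g,h)=\frac1K\sum_{k=1}^K\mathbb E[(g*y)_k\cdot(h*y)_k],\qquad \ell(h)=\frac1K\sum_{k=1}^K\mathbb E[x_k\cdot(h*y)_k].$$
Let $\omega_j=\max(1-j/K,0)$ and $\|g\|_\omega^2=\sum_j\omega_j|g_j|^2$.

**Lemma 4.** *We have $Q(g,g)\ge r\|g\|_\omega^2$, and*
$$|\ell(h)|\le c\sum_j\omega_j\beta^j|h_j|,\qquad |Q(g,h)|\le c\sum_{i,j}\omega_j\beta^{|i-j|}|g_i||h_j|, \tag{6}$$
$$Q(g,Dg)\ge\sum_j\omega_j(rj-c)|g_j|^2. \tag{7}$$
*The same bounds hold at a single time $k$, with $\omega_j=\mathbb 1_{j<k}$. For exponentially decaying sequences they also hold for the stationary process with infinite past, with $\omega_j=1$.*

*Proof.* It suffices to treat one time $k$, and then average or pass to the limit. All bounds except (7) follow directly from (2).

The numbers $q_{ij}=\mathbb E[g_iy_{k-i}\cdot g_jy_{k-j}]$, $i,j<k$, are symmetric in $i$ and $j$. Hence
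$$\sum_{i,j}jq_{ij}=\sum_{i,j}\sqrt{ij}\,q_{ij}+\frac12\sum_{i,j}(\sqrt i-\sqrt j)^2q_{ij}.$$
The first sum on the right is at least $r\sum_{j<k}j|g_j|^2$. The modulus of the second is at most $c\sum_{i,j<k}|i-j|\beta^{|i-j|}|g_i||g_j|\le c\sum_{j<k}|g_j|^2$. □

Let $\hat Q$ and $\hat\ell$ be the empirical versions of $Q$ and $\ell$, so that
$$L=\text{const}-2\hat\ell(g)+\hat Q(g,g)+\lambda|\theta|^2 .$$
Call the sample *accurate* if, for all $i,j\le K$, the empirical means of $y_iy_j^T$ and $x_iy_j^T$ are entrywise within $K^{-3}$ of their expectations. For such a sample the Cauchy–Schwarz inequality gives
$$|(\hat Q-Q)(g,h)|\le cK^{-2}\|g\|_\omega\|h\|_\omega,\qquad |(\hat\ell-\ell)(h)|\le cK^{-2}\|h\|_\omega. \tag{8}$$
Note also that $\|Dh\|_\omega\le K\|h\|_\omega$.

**Lemma 5.** *If $K$ is large and the sample is accurate, every critical point of $L$ satisfies*
$$\sum_j\omega_j(1+j)|g_j|^2+\lambda|\theta|^2\le c .$$

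*Proof.* Differentiating along scalings of $C$, $B$ and $A$ gives
$$\hat Q(g,g)+\lambda|C|^2=\hat Q(g,g)+\lambda|B|^2=\hat\ell(g),\qquad \hat Q(g,Dg)+\lambda|A|^2=\hat\ell(Dg).$$
By (6) and (8), both right-hand sides are at most $c\|g\|_\omega$. Since $\hat Q(g,g)\ge\frac r2\|g\|_\omega^2$, the first identities bound $\|g\|_\omega$, $\lambda|B|^2$ and $\lambda|C|^2$. The last identity, with (7) and (8), bounds the remaining terms. □

### B. Every critical point is stable

**Theorem 1.** *Assume (2). There are an integer $b=b(n,m,d)$ and $\lambda_0>0$ with the following property. If $0<\lambda<\lambda_0$, $K\ge\lambda^{-b}$ and the sample is accurate, then every critical point of $L$ lies in*
$$\Theta_\lambda=\{\theta:\ |\theta|\le1/\lambda,\ \rho(A)\le1-\lambda^b\}.$$

*Proof.* The norm bound follows from Lemma 5. For the spectral bound we split off the slow and unstable modes, show that they contribute almost nothing at short lags, and conclude that shrinking them lowers $L$.

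Let $M\ge2$ be an integer to be chosen, and put $b=M^{d+1}+1$. In exponents, $O(1)$ denotes numbers that depend on the dimensions but not on $M$. We choose $\lambda_0$ after $M$, small enough to absorb constant factors.

**Step 1:** Suppose that a critical point has $\rho(A)>1-\lambda^b$. The $d+1$ annuli
$$1-\lambda^{M^i}<|z|\le1-\lambda^{M^{i+1}},\qquad 0\le i\le d,$$
are disjoint, so one of them contains no eigenvalue of $A$. Write it as $1-\delta<|z|\le1-\delta^M$, where $\delta\le\lambda$. Call an eigenvalue *fast* if its modulus is at most $1-\delta$, and *slow* otherwise. There is at least one slow eigenvalue.

Let $p_f$ and $p_s$ be the corresponding factors of the characteristic polynomial. Their coefficients are at most $\delta^{-O(1)}$, and their resultant has modulus at least $(\delta/2)^{d^2}$. Solve $up_f+vp_s=1$ with $\deg u<\deg p_s$ by Cramer's rule. Then $\varphi=up_f$ has degree less than $d$ and coefficients at most $\delta^{-O(1)}$. The matrix $\Pi=\varphi(A)$ is the slow spectral projector.

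Put $h_j=CA^j\Pi B$ and $f=g-h$. The matrix $A(I-\Pi)$ has spectral radius at most $1-\delta$. By Cramer's rule, its resolvent on $|z|=1-\delta/2$ is at most $\delta^{-O(1)}$. Cauchy's formula gives
$$|f_j|\le\delta^{-O(1)}(1-\delta/2)^j. \tag{9}$$
Together with Lemma 5, this gives $\|h\|_\omega\le\delta^{-O(1)}$.

Let $\tau=\lfloor\delta^{-M}\rfloor$. Then $(d+1)\tau\le K/2$, so $\omega_i\ge1/2$ for $i\le(d+1)\tau$. Lemma 3, applied on the slow subspace, yields
$$|h_j|\le\delta^{M/2-O(1)},\qquad 0\le j\le\tau. \tag{10}$$

**Step 2:** Along $A+tA\Pi$, the derivative of the impulse response at $t=0$ is $Dh$. Criticality gives
$$\lambda\langle A,A\Pi\rangle=\hat\ell(Dh)-\hat Q(f,Dh)-\hat Q(h,Dh).$$
By (8), removing the hats costs at most $\delta^{-O(1)}/K\le\delta^{M-O(1)}$. By (7) and (10),
$$-Q(h,Dh)\le c\sum_{j<c/r}|h_j|^2\le\delta^{M-O(1)}.$$
We may assume $\beta\le1-\delta$. Then (6) and (9) give
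$$|\ell(Dh)|+|Q(f,Dh)|\le\delta^{-O(1)}\sum_jj(1-\delta/2)^j\omega_j|h_j|.$$
The terms with $j\le\tau$ contribute at most $\delta^{M/2-O(1)}$, by (10). Since $\omega_j|h_j|\le\|h\|_\omega$, the others contribute at most $\delta^{-O(1)}e^{-\delta\tau/4}$. Dividing by $\lambda\ge\delta$, we obtain
$$\langle A,A\Pi\rangle\le\delta^{M/2-O(1)}. \tag{11}$$

**Step 3:** By Lemma 1, $\theta$ is balanced. Apply Lemma 2 to $\delta\theta$ and to the polynomial $\varphi(z/\delta)$, divided by a factor $\delta^{-O(1)}$ that normalizes its coefficients. With (10), this gives
$$\langle A,A\Pi\rangle\ge\sum_{a\text{ slow}}|a|^2-\delta^{\alpha M/2-O(1)}\ge\frac12-\delta^{\alpha M/2-O(1)}.$$
This contradicts (11) when $M$ is large in terms of the dimensions and $\lambda_0$ is small. □

**Example 1.** *Without weight decay, no horizon is long enough.* Let the $y_k$ be i.i.d. standard Gaussian and $x_k=2y_k+y_{k-1}$. Take $d=1$, $\lambda=0$, $K\ge3$ and exact second moments. Minimizing over the product $CB$ leaves the loss
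$$\text{const}-\frac{(2+\omega_1A)^2}{\sum_j\omega_jA^{2j}}.$$
The fraction vanishes at $A=-2/\omega_1$ and as $A\to-\infty$, and it is positive in between. So the loss has a local minimum with $A<-2$ and $CB\ne0$. Its long-run error is infinite.

## IV. Critical points of the stationary risk

In this section Assumption 1 holds and the process is stationary. For stable $\theta$, put
$$s_k=\sum_{j\ge0}A^jBy_{k-j},\qquad e_k=x_k-Cs_k,\qquad \zeta_k=(s_{k-1},y_k),\qquad R(\theta)=\mathbb E|e_k|^2 .$$
The function $R$ is rational, since it is computed from a Lyapunov equation. Let
$$R_*=\mathbb E\big|x_k-\mathbb E[x_k\,|\,y_j,\ j\le k]\big|^2 .$$
By Gaussianity, $R(\theta)=R_*$ if $e_k$ is uncorrelated with all $y_j$, $j\le k$.

### A. A test for optimality

The next lemma uses the fact that the label is the whole state. It excludes the zeros that cause degenerate saddles in [7].

**Lemma 6.** *Let $\theta$ be stable, of any hidden dimension including zero. Suppose that, for one complex number $a$ with $|a|\le1$,*
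$$\sum_{j\ge0}a^j\,\mathbb E[e_k\zeta_{k-j}^T]=0. \tag{12}$$
*Then $R(\theta)=R_*$.*

*Proof.* Put $\tilde F=F-CBJ$ and $\Delta=\tilde FC-CA$. Then
$$e_k=\tilde Fe_{k-1}+\Delta s_{k-1}+w_k-CBv_k. \tag{13}$$
The first block of (12) says $\sum_ja^j\mathbb E[e_ks_{k-1-j}^T]=0$. Since $s_k=[A\ B]\zeta_k$, (12) also gives $\sum_ja^j\mathbb E[e_ks_{k-j}^T]=0$. Substituting (13) into the former identity and using the latter, we find
$$\Delta\mathcal S=0,\qquad \mathcal S=\sum_{j\ge0}a^jS_j,\qquad S_j=\mathbb E[s_ks_{k-j}^T].$$
If $|a|<1$ and $z=\sum_j\bar a^js_{k-j}$, then
$$\mathcal S+\mathcal S^*-S_0=(1-|a|^2)\,\mathbb E[zz^*]\succeq0 .$$
By continuity, $\mathcal S+\mathcal S^*\succeq S_0$ also for $|a|=1$. Hence $\Delta S_0\Delta^T=0$, which means $\Delta s_k=0$ almost surely.

Now (13) shows that $\Psi_j=\mathbb E[e_ky_{k-j}^T]$ satisfies $\Psi_{j+1}=\tilde F\Psi_j$. The second block of (12) gives $\Psi_0=(I-a\tilde F)\sum_ja^j\Psi_j=0$. So every $\Psi_j$ vanishes. □

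### B. Derivatives of the risk

Let $\theta=\theta_1\oplus\theta_2$ be stable, with states $s_k^i$ and $\zeta_k^i=(s_{k-1}^i,y_k)$. Let $\mathcal F_k$ be generated by the noises up to time $k$. Put
$$\xi_k=(x_k,s_k^1),\qquad \mathbf F=\begin{bmatrix}F&0\\B_1J&A_1\end{bmatrix},\qquad \mathbf C=[I\ \ {-C_1}],\qquad \mathbf J=[J\ \ 0].$$
Define
$$P=\sum_{j\ge0}(A_2^T)^jC_2^TC_2A_2^j,\qquad S=\mathbb E[s_k^2(s_k^2)^T],$$
$$X=\mathbb E[\xi_k(s_k^2)^T]=\sum_{j\ge0}\mathbf F^j\,\mathbb E[\xi_ky_k^T]\,B_2^T(A_2^T)^j, \tag{14}$$
$$T=\sum_{j\ge0}(A_2^T)^j\big(C_2^T\mathbf C-A_2^TPB_2\mathbf J\big)\mathbf F^j. \tag{15}$$
By (2),
$$S\succeq r\sum_{j\ge0}A_2^jB_2B_2^T(A_2^T)^j. \tag{16}$$

We have $\mathbb E[\xi_{k+j}|\mathcal F_k]=\mathbf F^j\xi_k$ and
$$\mathbb E[s^2_{k+j}|\mathcal F_k]=A_2^js_k^2+\sum_{l=1}^jA_2^{j-l}B_2\mathbf J\mathbf F^{l-1}\xi_k .$$
Therefore the back-propagated error is
$$p_k:=\sum_{j\ge0}(A_2^T)^jC_2^T\,\mathbb E[e_{k+j}|\mathcal F_k]=T\xi_k-Ps_k^2 .$$
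The chain rule gives
$$\nabla_{[A_2\,B_2]}R=-2\,\mathbb E[p_k(\zeta_k^2)^T],\qquad \nabla_{C_2}R=-2\,\mathbb E[e_k(s_k^2)^T]. \tag{17}$$
In particular,
$$\big(\nabla_{[A_2\,B_2]}R\big)[A_2\ B_2]^T=-2(TX-PS). \tag{18}$$

We also need one second derivative. Add $tU\zeta_k^1$ to the update of $s_k^2$, and add $t\Gamma$ to $C_2$. This is a straight line in parameter space. With $z_k=\sum_jA_2^jU\zeta^1_{k-j}$, the output changes by $t(C_2z_k+\Gamma s_k^2)+t^2\Gamma z_k$. Thus
$$\frac12\frac{d^2R}{dt^2}\Big|_{t=0}=\mathbb E|C_2z_k+\Gamma s_k^2|^2-2\,\mathbb E[e_k\cdot\Gamma z_k]. \tag{19}$$
The last expectation is bilinear in $(U,\Gamma)$, so it extends to complex matrices. If $A_2v=av$, $U=vu^T$ and $\Gamma v=u'$, then
$$\mathbb E[e_k\cdot\Gamma z_k]=u'^T\Big(\sum_{j\ge0}a^j\,\mathbb E[e_k(\zeta^1_{k-j})^T]\Big)u. \tag{20}$$

### C. Second-order critical points

**Lemma 7.** *Let $d\ge n$. Every stable, balanced, second-order critical point of $R$ satisfies $R=R_*$.*

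*Proof.* Suppose that $\theta$ is not minimal. By Lemma 1, we may write $\theta=\theta_1\oplus(A_2,0,0)$ with a nonempty second block. The first term of (19) vanishes, so $\mathbb E[e_k\cdot\Gamma z_k]\le0$ for all real $U,\Gamma$. This bilinear form is therefore zero. By (20), $\theta_1$ satisfies (12), and Lemma 6 applies.

Suppose that $\theta$ is minimal. Take $\theta_2=\theta$, so that $\xi_k=x_k$ and $P,S$ are invertible. Equations (17) and (18) give $X=CS$ and $TX=PS$. Hence $TC=P$ and $p_k=Te_k$. The $d\times n$ matrix $T$ has rank $d\ge n$, so it is injective. Now (17) gives $\mathbb E[e_k\zeta_k^T]=0$, which is (12) with $a=0$. □

As $\lambda\to0$, critical points might approach the boundary of the stable set, where $R$ is singular. The following lemma covers this case. Its proof is in Appendix B.

**Lemma 8.** *Let $\lambda_i\downarrow0$, and let $\theta^{(i)}$ be stable second-order critical points of $R+\lambda_i|\theta|^2$. If they converge to a network that is not stable, then $R(\theta^{(i)})\to R_*$.*

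**Theorem 2.** *Let $d\ge n$. For all small $\lambda>0$, every stable second-order critical point of $R+\lambda|\theta|^2$ satisfies $R-R_*<\lambda/4$.*

*Proof.* **Step 1:** The proof of Lemma 5, with $\omega_j=1$, shows that every stable critical point satisfies
$$\sum_j(1+j)|g_j|^2\le c. \tag{21}$$
These points are bounded uniformly in $\lambda$. Otherwise, along some sequence with $|\theta|\to\infty$, the networks $\theta/|\theta|$ would converge to a balanced network of norm 1. Its impulse response and spectral radius would be zero. By Lemma 1 it would equal $(A_0,0,0)$ with $A_0$ normal and nilpotent, and so it would be zero, a contradiction.

**Step 2:** Take any sequence of stable second-order critical points with $\lambda\to0$, and pass to a convergent subsequence. If its limit is stable, Lemma 7 applies to the limit. Otherwise Lemma 8 applies. Thus $R\to R_*$ along every such sequence.

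**Step 3:** Suppose that the theorem fails. The violating pairs $(\lambda,\theta)$ form a semialgebraic set with arbitrarily small values of $\lambda$. Its projection therefore contains an interval $(0,\lambda_1)$. By (S2) and Step 1, there is a $C^1$ curve $\theta(\lambda)$ of violating points which converges as $\lambda\to0$. Criticality gives
$$\frac d{d\lambda}\Big(R(\theta(\lambda))+\lambda|\theta(\lambda)|^2\Big)=|\theta(\lambda)|^2 .$$
By Step 2,
$$R(\theta(\lambda))-R_*=\int_0^\lambda|\theta(t)|^2dt-\lambda|\theta(\lambda)|^2=o(\lambda).$$
This is a contradiction. □

## V. Gradient descent learns the Kalman filter

### A. Training with state labels

**Theorem 3.** *Let Assumption 1 hold and let $d\ge n$. There are an integer $\nu=\nu(n,m,d)$ and constants $\lambda_0,c>0$ with the following property. Suppose that*
$$0<\lambda<\lambda_0,\qquad K\ge\lambda^{-\nu},\qquad N\ge K^7 .$$
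*Then the following holds with probability at least $1-e^{-K/c}$ over the training paths.*

*For every $\varrho>0$ there are $\gamma_0,\eta_0>0$ such that, for all $\gamma\in[0,\gamma_0]$, all $\eta\in(0,\eta_0]$ and Lebesgue almost every $\theta_0$ with $|\theta_0|<\varrho$, the iteration (5) converges. The limiting network (3), run on a new path, satisfies*
$$\limsup_{k\to\infty}\mathbb E\big|\hat x_k-\mathbb E[x_k|Y_k]\big|^2\le\lambda. \tag{22}$$

*Proof.* Steps 1–3 treat the linear network. Steps 4 and 5 treat the iteration and the activation.

**Step 1:** Accuracy of the sample involves at most $cK^2$ averages of products of Gaussian variables with bounded variances. By Bernstein's inequality, each deviates from its mean by more than $K^{-3}$ with probability at most $2\exp(-NK^{-6}/c)$. So the sample is accurate with the stated probability. Fix an accurate sample and take $\nu\ge b$. By Theorem 1, all critical points of $L$ lie in $\Theta_\lambda$.

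**Step 2:** We compare $L$ with $R+\lambda|\theta|^2$ on $\Theta_\lambda$. Here $O(1)$ depends only on the dimensions. Cauchy's formula bounds $g_j$ and its first two derivatives in $\theta$ by $\lambda^{-O(1)}(1-\lambda^b/2)^j$.

By accuracy and the remark after (2), the coefficient of $(g_i,h_j)$ in $\hat Q$ differs from its stationary value by at most $c(1+i+j)/K$. The coefficient of $h_j$ in $\hat\ell$ differs by at most $c(1+j)/K$. Hence, on $\Theta_\lambda$, the gradients and Hessians of $L$ and $R+\lambda|\theta|^2$ differ by at most $\lambda^{-O(1)}/K$.

For $R+\lambda|\theta|^2$, add the norm of the gradient to the negative part of the smallest Hessian eigenvalue. Let $\mu(\lambda)$ be the minimum of this quantity on the compact set
$$\{\theta\in\Theta_\lambda:\ R(\theta)-R_*\ge\lambda/4\}.$$
Replace $\mu(\lambda)$ by 1 if it exceeds 1 or the set is empty. Theorem 2 gives $\mu(\lambda)>0$ for small $\lambda$.

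By (S1), $\pi(\lambda,\mu(\lambda))=0$ for a nonzero polynomial $\pi$ of degree $O(1)$. After dividing by a power of $\mu$, we may assume $\pi(\cdot,0)\not\equiv0$. Then $|\pi(\lambda,0)|\le c\mu(\lambda)$, so $\mu(\lambda)\ge\lambda^{O(1)}$ for small $\lambda$. If $\nu$ is large enough, every second-order critical point of $L$ therefore satisfies
$$\theta\in\Theta_\lambda,\qquad R(\theta)-R_*<\lambda/4. \tag{23}$$

**Step 3:** We return to the original initial law. Write $\mathbb E[x_k|Y_k]=(h*y)_k$, where $h$ depends on $k$. For the forms at the single time $k$, orthogonality gives $Q(h,h)=\ell(h)$ and $Q(h,Dh)=\ell(Dh)$. Lemma 4 then yields $\sum_{j<k}(1+j)|h_j|^2\le c$.

The coefficient of $x_0$ in $x_k-(h*y)_k$ is $F^k-\sum_{j<k}h_jJF^{k-j-1}$, which therefore tends to zero. Replacing $x_0$ by a stationary initial state changes the mean square error of this estimator by $o(1)$. After the replacement, that error is at least $R_*$. Hence
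$$\liminf_k\mathbb E\big|x_k-\mathbb E[x_k|Y_k]\big|^2\ge R_* .$$
For a stable linear network, $\mathbb E|x_k-\hat x_k|^2\to R(\theta)$. By orthogonality,
$$\limsup_k\mathbb E\big|\hat x_k-\mathbb E[x_k|Y_k]\big|^2\le R(\theta)-R_*. \tag{24}$$

**Step 4:** Write $L_\gamma$ for the loss at gain $\gamma$. For small $\gamma$, no training input is truncated. The function $L_\gamma$ is real analytic, and $L_\gamma\to L_0$ in $C^2$ on compact sets as $\gamma\to0$.

Choose $L_{\max}$ larger than $L_\gamma(\theta)$ for all $|\theta|\le\varrho$ and all small $\gamma$. The open set $\mathcal U=\{L_\gamma<L_{\max}\}$ lies in the ball of radius $\sqrt{L_{\max}/\lambda}$. Choose $\eta_0$ so that $\eta_0|\nabla L_\gamma|\le1$ and $\eta_0\|\nabla^2L_\gamma\|\le1/2$ on the ball whose radius is larger by 1. On $\mathcal U$ we then have
$$L_\gamma(\theta_{t+1})\le L_\gamma(\theta_t)-\tfrac\eta2|\nabla L_\gamma(\theta_t)|^2 .$$
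So (5) maps $\mathcal U$ into itself, and its Jacobian is invertible there.

We now use two known results.

- A bounded gradient sequence of a real analytic function converges if it satisfies this descent inequality [20].
- Consider a $C^1$ self-map of an open set with everywhere invertible Jacobian. The points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than 1 form a null set [21].

Thus, for almost every $\theta_0$, the iteration converges to a second-order critical point of $L_\gamma$.

As $\gamma\to0$, such points in the fixed ball can accumulate only at second-order critical points of $L_0$. By (23), for small $\gamma$ they lie in a fixed compact set $\mathcal K$ of stable networks on which $R-R_*\le\lambda/3$.

**Step 5:** Let $c'$ denote constants depending on $\mathcal K$. On $\mathcal K$ we have $\sum_j\|A^j\|\le c'$. Let $\tilde s_k$ be the state of the linear network driven by the truncated inputs, so that $|\tilde s_k|\le c'\gamma^{-1/2}$.

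Suppose that $|s_j-\tilde s_j|\le1$ for $j<k$. Then the arguments $u_j$ of $\sigma_\gamma$ in (3) satisfy $|u_j|\le c'\gamma^{-1/2}$ for $j\le k$. Since $|\sigma_\gamma(u)-u|\le\gamma^2|u|^3/3$,
$$|s_k-\tilde s_k|=\Big|\sum_{j=1}^kA^{k-j}\big(\sigma_\gamma(u_j)-u_j\big)\Big|\le c'\gamma^{1/2}.$$
For small $\gamma$ this is at most 1, so the bound holds for all $k$ by induction.

Moreover, $\sup_k\mathbb E|y_k-\mathcal T_\gamma y_k|^2\to0$ as $\gamma\to0$. Hence the output of (3) tends in $L^2$ to that of the linear network, uniformly in $k$ and in $\theta\in\mathcal K$. Together with (24), this proves (22) for small $\gamma_0$. □

**Remark 1.** The condition $d\ge n$ is sharp for linear networks. By (2), convergence of the risk to $R_*$ forces convergence of the impulse response to that of the steady-state KF. A limit of Hankel matrices of rank at most $d$ has rank at most $d$. So $d\ge n$ is necessary whenever that filter is minimal.

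### B. Training without state labels

**Corollary 1.** *Replace the label $x_k$ in (4) by $z_k=\Omega x_k+\epsilon_k$. Here $\epsilon_k$ is a fixed linear function of $(w_j,v_j)_{k<j\le k+n}$, plus stationary centered Gaussian noise independent of the system. Suppose that $\ker\Omega$ is $F$-invariant and contained in $\ker J$.*

*Then Theorem 3 holds for every $d\ge n$, with $\mathbb E[z_k|Y_k]$ in (22). The exponent $\nu$ may also depend on the dimension of $z_k$.*

*Proof.* The new labels satisfy the same moment bounds, so only Theorem 2 needs to be checked.

Let the columns of $V$ be an orthonormal basis of the range of $\Omega$. By the kernel condition, $x_k'=V^T\Omega x_k$ and $y_k$ form a system (1) of dimension at most $n$ that satisfies Assumption 1. Let $R'$ be its risk and put $C_\perp=(I-VV^T)C$. Then
$$R(\theta)=R'(A,B,V^TC)+\mathbb E|C_\perp s_k|^2+\mathbb E|\epsilon_k|^2,\qquad R_*=R_*'+\mathbb E|\epsilon_k|^2 .$$
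At a second-order critical point of $R+\lambda|\theta|^2$, scaling $C_\perp$ shows that $C_\perp=0$. The remaining parameters form a second-order critical point of the reduced problem, to which Theorem 2 applies. □

Two cases are of particular interest. In both, the kernel condition follows from the Cayley–Hamilton theorem.

- *Learning from observations alone.* Take $z_k=(y_{k+1},\dots,y_{k+n})$, so that $\Omega$ stacks $J,JF,\dots,JF^{n-1}$. Gradient descent learns the Kalman predictor without seeing any state.
- *System identification.* Let $y_k$ be a nondegenerate white Gaussian input, $x_k=Fx_{k-1}+Gy_k$, and let $o_k$ be $Hx_k$ plus independent white Gaussian noise. Here $J=0$. With $z_k=(o_k,\dots,o_{k+n-1})$, gradient descent learns the input–output map for every stable $F$ and all $G,H$. The passivity-type condition of [4] is not needed.

**Example 2.** *Predicting one step ahead is not enough.* Let $y_k=u_k+u_{k-2}+u_k'$, where $u$ and $u'$ are independent standard Gaussian white noises. Use the label $y_{k+1}$ and exact second moments. Since $\mathbb E[y_{k+1}y_k]=0$, the loss is $\text{const}+\lambda|\theta|^2+O(|\theta|^3)$ near zero.

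So the zero network is a strict local minimum for every $\lambda>0$, $K$ and $d$. Yet the predictor $y_{k-1}/3$ has a mean square error smaller by $1/3$.

## VI. Conclusion

For stable linear Gaussian systems, gradient descent with weight decay on a finite sample produces a recurrent filter that remains nearly optimal as time goes to infinity. Weight decay forces all critical points to be stable. Labels that determine the state turn the suboptimal critical points into strict saddles. Examples 1 and 2 show how each conclusion fails without its hypothesis.

It remains open to bound the number of gradient steps, and to prove a corresponding theorem for nonlinear filters and for tanh networks at full gain.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* (i) Take $Z=e^{tE}$. The function $f$ is constant along the resulting curve. The derivative of $|\theta|^2$ at $t=0$ is
$$2\langle AA^T-A^TA+BB^T-C^TC,\ E\rangle .$$
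At a critical point this vanishes for every $E$.

(ii) Choose an orthonormal basis that starts with a basis of the unobservable subspace. Then
$$A=\begin{bmatrix}A_0&A_{01}\\0&A_1\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\B_1\end{bmatrix},\qquad C=[0\ \ C_1].$$
The upper left block of the balance equation is
$$A_0A_0^T+A_{01}A_{01}^T+B_0B_0^T=A_0^TA_0 .$$
Taking traces gives $A_{01}=0$ and $B_0=0$, and then $A_0$ is normal.

The network $(A_1,B_1,C_1)$ is balanced and observable. Its transpose $(A_1^T,C_1^T,B_1^T)$ is also balanced. By the same argument, the unobservable subspace of the transpose is $A_1$-invariant and annihilated by $C_1$. It is therefore zero, so $(A_1,B_1)$ is controllable. □

*Proof of Lemma 2.* By (S3), it suffices to show that the left side vanishes when the right side does. In that case the Cayley–Hamilton theorem gives $CA^j\varphi(A)B=0$ for all $j$. In the decomposition of Lemma 1, minimality forces $\varphi(A_1)=0$. So the minimal summand contributes zero to both terms on the left. The other summand contributes equally to both, because $A_0$ is normal. □

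*Proof of Lemma 3.* For $1\le t\le\tau$, each eigenvalue $a$ satisfies $|a^{-t}|\le4$. The Cayley–Hamilton identity $\prod_a(I-a^{-t}A^t)=0$ gives
$$h_j=\sum_{l=1}^dc_lh_{j+lt},\qquad \sum_l|c_l|\le5^d .$$
Hence $|h_j|^2\le25^d\sum_{l=1}^d|h_{j+lt}|^2$. Average over $t$, noting that $t\mapsto j+lt$ is injective for each $l$. □

## Appendix B: Proof of Lemma 8

We show that the modes near the unit circle become negligible, and then use them to apply Lemma 6 to the rest of the network. All limits are taken as $i\to\infty$, and we omit the index $i$. Constants may depend on the limiting network.

**Step 1:** The limit is balanced, and its impulse response is square summable by (21), whose proof does not use this lemma. So its minimal summand is stable. By Lemma 1, after an orthogonal change of basis the limit is $\bar\theta_1\oplus(\bar A_2,0,0)$. Here $\bar\theta_1$ is stable, and $\bar A_2$ is a nonempty normal block with eigenvalues of modulus 1. Thus $\bar A_2$ is orthogonal.

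Spectral projectors are continuous. We can therefore block-diagonalize our networks by similarities that tend to $I$. In the new coordinates,
$$\theta_1\to\bar\theta_1,\qquad A_2\to\bar A_2,\qquad B_2\to0,\qquad C_2\to0 .$$
The network $\theta_1\oplus\theta_2$ is a second-order critical point of $R+\lambda q$, where $q$ is a quadratic form tending to $|\theta|^2$. Since $A_2A_2^T+B_2B_2^T\to I$, (18) gives
$$TX=PS+\lambda\Lambda,\qquad \Lambda\to I. \tag{25}$$

**Step 2:** The powers of $\mathbf F$ decay at a uniform exponential rate, and $\|A_2\|\to1$. Hence (14), (15) and $rB_2B_2^T\preceq S$ give
$$|X|\to0,\qquad |T|\le c\,(1+|S^{1/2}P|). \tag{26}$$

Let $h_j=C_2A_2^jB_2$. By (21) and the convergence of $\theta_1$, we have $|P^{1/2}B_2|^2=\sum_j|h_j|^2\le c$. For every vector $u$, both $|C_2A_2^ju|$ and $|P^{1/2}A_2^ju|$ are at most $|P^{1/2}u|$. So (15) gives $|T^Tu|\le c|P^{1/2}u|$.

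All eigenvalues of $A_2$ approach the unit circle. Lemma 3 with $\tau\to\infty$ and (16) give
$$\sup_j|B_2^T(A_2^T)^ju|\le o(1)\,|S^{1/2}u|,$$
uniformly in $u$. So (14) gives $|Xu|\le\varepsilon|S^{1/2}u|$ with $\varepsilon\to0$. We may therefore write
$$T=P^{1/2}T_0,\quad \|T_0\|\le c,\qquad X=X_0S^{1/2},\quad \|X_0\|\le\varepsilon. \tag{27}$$

**Step 3:** Take the trace of (25) three times: directly, after left multiplication by $S$, and after right multiplication by $P$. Using (26) and (27), we obtain
$$\begin{aligned}
|P^{1/2}S^{1/2}|^2&\le c\varepsilon\,|P^{1/2}S^{1/2}|,\\
|P^{1/2}S|^2+\tfrac\lambda2\operatorname{tr}S&\le c\,|X|\,|P^{1/2}S|,\\
|S^{1/2}P|^2+\tfrac\lambda2\operatorname{tr}P&\le c\varepsilon\,(1+|S^{1/2}P|)\,|S^{1/2}P| .
\end{aligned}$$
It follows that $\operatorname{tr}(PS)$, $\lambda\operatorname{tr}S$ and $\lambda\operatorname{tr}P$ tend to zero. With $P_\lambda=P+\lambda I$ and $S_\lambda=S+\lambda I$, we conclude that
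$$\kappa:=|P_\lambda^{1/2}S_\lambda^{1/2}|\to0. \tag{28}$$

Next we use the classical bound of an impulse response by its Hankel singular values [22]. The block Hankel matrix $(h_{j+l})_{j,l\ge0}$ has rank at most $d$. By (16), its squared Frobenius norm is at most $\operatorname{tr}(PS)/r$. The sum of the norms of its diagonal blocks is at most its nuclear norm, and the same holds for the blocks just above the diagonal. Hence
$$\sum_j|h_j|\le2\sqrt{d\operatorname{tr}(PS)/r}\to0. \tag{29}$$

**Step 4:** The spectral density of $\zeta^1$ is uniformly bounded, so in (19) we have $\mathbb E|C_2z_k|^2\le c|P^{1/2}U|^2$. The second-order condition gives
$$\mathbb E[e_k\cdot\Gamma z_k]\le c\big(|P_\lambda^{1/2}U|^2+|\Gamma S_\lambda^{1/2}|^2\big).$$
Replace $(U,\Gamma)$ by $(tU,\pm\Gamma/t)$ and optimize over $t$. This yields
$$|\mathbb E[e_k\cdot\Gamma z_k]|\le c\,|P_\lambda^{1/2}U|\,|\Gamma S_\lambda^{1/2}| .$$
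By splitting into real and imaginary parts, the bound extends to complex $U,\Gamma$ with a larger constant.

Let $A_2v=av$ with $v\ne0$, and let $u,u'$ be real unit vectors. Choose
$$U=vu^T,\qquad \Gamma=\frac{u'v^*S_\lambda^{-1}}{v^*S_\lambda^{-1}v}.$$
Then $\Gamma v=u'$ and
$$|P_\lambda^{1/2}U|\,|\Gamma S_\lambda^{1/2}|=\frac{|P_\lambda^{1/2}v|}{|S_\lambda^{-1/2}v|}\le\kappa .$$
By (20) and (28),
$$\sum_ja^j\,\mathbb E[e_k(\zeta^1_{k-j})^T]\to0 .$$

The correlations between $y$ and $\zeta^1$ are uniformly summable. Replacing $e_k$ by $x_k-C_1s_k^1$ therefore changes this sum by at most $c\sum_j|h_j|$, which tends to zero by (29). After the replacement, the terms decay exponentially in $j$, uniformly in $i$. Passing to a subsequence along which $a$ converges, we find that $\bar\theta_1$ satisfies (12).

Lemma 6 gives $R(\bar\theta_1)=R_*$. By (29), $R(\theta_1\oplus\theta_2)\to R(\bar\theta_1)$. □
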